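# About the worst case of column generation on network flows

Claude

*Autonomous unpublished manuscript*

**Keywords:** Network flow problem, Dantzig–Wolfe decomposition, Column generation, Minimum mean cycle, Complexity analysis, Exponential lower bound

**Abstract.** The minimum mean cycle-canceling algorithm can be read as a Dantzig–Wolfe scheme whose master problem only computes a step size. It is strongly polynomial. We study the full scheme, which starts without columns, adds a best cycle at every iteration, keeps all columns and solves every restricted master to optimality. We prove that it needs exponentially many iterations on single-commodity network flows.

On a maximum flow problem with $7k-2$ arcs and capacities of $O(k)$ bits, minimum mean pricing generates all $2^{k+1}-2$ paths, although two suffice. Smoothing and boxstep stabilization leave this run unchanged when they are centered at the optimal dual solution.

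Our main result removes the large numbers. There are minimum cost flow instances with $O(k^4\log^2k)$ arcs, costs in $\{-1,0,1\}$ and integer capacities at most 5 on which both Dantzig's rule and minimum mean pricing take more than $2^{k+1}$ iterations. Throughout the first $2^{k+1}$ of them, the dual solution and the best column are unique and the objective strictly improves. Column generation is therefore not even pseudo-polynomial on network flows.

## 1. Introduction

This paper determines whether standard column generation is polynomial on the capacitated minimum cost flow problem (CMCF) with $n$ nodes and $m$ arcs. The starting point is the minimum mean cycle-canceling algorithm (MMCC) of Goldberg and Tarjan [9], which performs $O(m^2n)$ iterations by the analysis of Radzik and Goldberg [19].

Gauthier et al. [8, Section 3.6] observe that MMCC fits the decomposition of Dantzig and Wolfe [4]. The capacities form the master problem and the minimum mean cycle problem supplies the columns. MMCC makes little use of its master, which only decides how much flow to send around the newest cycle. Column generation instead keeps every cycle and re-optimizes all their flows. Does the polynomial bound survive this apparent improvement?

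The question reaches back to the origin of the method, the path generation of Ford and Fulkerson [7] for multicommodity flows. Its slow convergence is well documented and is commonly associated with degeneracy and unstable dual values, see Lübbecke and Desrosiers [16] and Ben Amor et al. [2]. The published lower bounds that we know of do not answer the question:

- The examples of Klee and Minty [13], Zadeh [22], and Disser and Skutella [5] make a small set of variables enter the basis again and again. A method that keeps its columns never generates the same one twice.
- The dual form of column generation is the cutting-plane method of Kelley [12]. The exponential example in Nesterov [18, Section 3.3.2] uses a nonlinear convex function and unfavorable choices among optimal master solutions.
- The bounds of Klein and Young [15] cover a broad class of Dantzig–Wolfe methods, but they are polynomial.

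Positive results change the method. The ellipsoid method needs only polynomially many pricing calls [10], and Chandrasekaran et al. [3] obtain a polynomial cutting-plane method for matchings by selecting and dropping cuts with care.

We answer the question in the negative. Theorem 1 gives a maximum flow problem on which every column is generated. It uses exponentially large capacities and, under Dantzig's rule, breaks ties in favor of fewest arcs. Theorems 2 and 3 concern CMCF and need neither large numbers nor ties. On the instances of Theorem 3, the generic cycle-canceling algorithm of Klein [14] stops within $5m$ iterations whichever negative cycles it cancels, whereas column generation needs $2^{m^{\Omega(1)}}$ iterations.

The main difficulty is that a network with small integer data has no small quantities of its own. We first lead the algorithm to generate columns that create such quantities inside the restricted master. We then use them as the capacities of a binary counter. All the while, the columns that would restore the network structure remain less attractive than the next column of the counter.

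Section 2 states the algorithm and illustrates the counter. Section 3 proves the lower bounds and discusses what they say about convergence. Section 4 concludes.

## 2. Column generation algorithm

Let $G=(N,A)$ be a directed graph with costs $c_a$ and capacities $u_a>0$, $a\in A$. All our instances are circulation problems: find a flow $\mathbf x$ of minimum cost with $0\le x_a\le u_a$ and with flow conserved at every node. The zero flow is feasible and its residual network is $G$ itself. A *cycle* always means a simple directed cycle. For a vector $\mathbf v$ indexed by arcs, $v(W)$ denotes $\sum_{a\in W}v_a$.

### 2.1. Master problem and optimality conditions

Every nonnegative circulation is a nonnegative combination of cycles [1, Section 3.5]. Given a set $\mathcal W$ of cycles, called the *pool*, the *restricted master* is

$$
\min\sum_{W\in\mathcal W}c(W)\lambda_W\quad\text{s.t.}\quad\sum_{W\in\mathcal W:\,a\in W}\lambda_W\le u_a\quad\forall a\in A,\qquad \boldsymbol\lambda\ge\mathbf 0. \tag{1}
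$$

It is equivalent to CMCF when the pool contains all cycles. Its dual is

$$
\max\ -\sum_{a\in A}u_ay_a\quad\text{s.t.}\quad c(W)+y(W)\ge0\quad\forall W\in\mathcal W,\qquad\mathbf y\ge\mathbf 0. \tag{2}
$$

We call $y_a$ the *price* of arc $a$ and $\bar c(a):=c_a+y_a$ its *net cost*. The reduced cost of a cycle $W$ is $\bar c(W)$. An arc is *saturated* if its constraint in (1) is tight. Every restricted master in this paper is solved with the following certificate.

**Proposition 1.** *Let $\boldsymbol\lambda$ be feasible for (1). Suppose that the equations*

$$
y_a=0\ \text{ if $a$ is not saturated},\qquad \bar c(W)=0\ \text{ if }\lambda_W>0 \tag{3}
$$

*have exactly one solution $\mathbf y$, and that $\mathbf y$ is feasible for (2). Then $\boldsymbol\lambda$ is optimal and $\mathbf y$ is the only optimal dual solution. Moreover, adding a cycle of negative reduced cost strictly decreases the value of (1).*

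**Proof.** Equations (3) are the complementary slackness conditions. Hence $\boldsymbol\lambda$ and $\mathbf y$ are optimal, and every optimal dual solution satisfies (3). If the new cycle left the value unchanged, an optimal dual solution of the new master would also be optimal for the old one. It would then equal $\mathbf y$, which violates the new constraint. □

### 2.2. Pricing step

We consider two rules for choosing a cycle of negative reduced cost.

- The *minimum mean rule* minimizes $\bar c(W)/|W|$. This is the pricing problem of MMCC.
- *Dantzig's rule* minimizes $\bar c(W)$.

The second problem is NP-hard on general graphs. In our instances, however, all cycles pass through one node. Splitting that node into a source and a sink turns (1) into the usual path formulation, and Dantzig's rule becomes a shortest path computation in an acyclic network.

### 2.3. Algorithmic process

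The pool is initially empty. An *iteration* solves (1)–(2), finds a best cycle under the chosen rule and adds it to the pool. The algorithm stops when no cycle has negative reduced cost. Columns are never removed.

We call an iteration *forced* if both the optimal dual solution and the best cycle are unique. A sequence of forced iterations does not depend on the solvers used for the master and the pricing problem.

### 2.4. Illustrative example: the maximum flow problem

For $k\ge2$, the network $F_k$ is built on nodes $v_0,\dots,v_k$ and $t_1,\dots,t_k$.

- For $1\le i\le k$, node $v_{i-1}$ is joined to $v_i$ by a single arc, called *gate* $(i,0)$. It is also joined to $v_i$ by a path of two arcs, the first of which is *gate* $(i,1)$. Both gates have capacity $3^{k-i}$.
- There is an arc from $v_i$ to $t_i$ for $1\le i\le k$, and a path of three arcs from $t_i$ to $t_{i+1}$ for $i<k$.
- A return arc leads from the sink $t_k$ to the source $v_0$.

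Arcs other than gates have capacity $3^k$. The return arc costs $-1$ and all other arcs cost $0$. There are $7k-2$ arcs.

A cycle chooses one gate at each of the levels $1,\dots,i$ and then leaves through $(v_i,t_i)$. It is thus described by a binary word of length $i$. Cycles that go deeper have fewer arcs. Table 1 shows the run of the minimum mean rule on $F_2$.

**Table 1.** Column generation on $F_2$.

| Word added | Gates of price 1 afterwards | Flow value |
|---|---|---|
| 00 | (2,0) | 1 |
| 01 | (2,0), (2,1) | 2 |
| 0 | (1,0) | 3 |
| 10 | (1,0), (2,0) | 4 |
| 11 | (1,0), (2,0), (2,1) | 5 |
| 1 | (1,0), (1,1) | 6 |

In the third row, the price of gate $(1,0)$ pays for every column in the pool. The prices at level 2 therefore fall to zero, and the pricing step must discover the same bottlenecks again.

## 3. Complexity analysis

Section 3.1 describes the counter behind Table 1 and Section 3.2 applies it to $F_k$. Section 3.3 builds the network with bounded capacities, and Section 3.4 reduces its costs to $-1$, $0$ and $1$.

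### 3.1. The counter

A *word* is a binary string $\sigma$ with $1\le|\sigma|\le k$. It *contains* the gates $(i,\sigma_i)$, $i\le|\sigma|$, and *ends* at the last of them. Its *score* is

$$
\rho(\sigma):=\sum_{i=1}^{|\sigma|}(2-\sigma_i)\in\{1,\dots,2k\}.
$$

List the $2^{k+1}-2$ words in postorder. Thus $\tau$ precedes $\sigma$ if $\sigma$ is a proper prefix of $\tau$, or if $\tau$ has a 0 at the first position where the two words differ. The first word is $0^k$ and the last is $1$. The successor $\sigma^+$ of $\sigma=\tau0$ is $\tau1$ padded with zeros to length $k$. The successor of $\sigma=\tau1$ is $\tau$, provided that $\tau$ is nonempty.

**Definition 1.** In *state* $\sigma$, the *active words* are $\sigma$ and the words $\sigma_1\cdots\sigma_{i-1}0$ for all $i$ with $\sigma_i=1$. A gate is *blocked* if an active word ends there. In the initial state $\emptyset$, nothing is active or blocked, and $\emptyset^+:=0^k$.

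**Proposition 2.** *The following hold in every state $\sigma$.*

(a) *An active word contains no blocked gate other than its last. Distinct active words end at distinct gates.*

(b) *Every word up to and including $\sigma$ contains a blocked gate.*

(c) *If $\sigma$ is not the last word, then $\sigma^+$ is the unique word of maximum score among those without a blocked gate.*

(d) *An active word has maximum score among the words that end at the same gate and contain no other blocked gate.*

**Proof.** The initial state is immediate. Otherwise, consider a level $i<|\sigma|$. Gate $(i,1)$ is not blocked, and gate $(i,0)$ is blocked exactly when $\sigma_i=1$. Hence $(i,\sigma_i)$ is the unblocked gate of that level with the largest contribution to the score. An active word agrees with $\sigma$ before its last position, which gives (a) and (d).

A word preceding $\sigma$ either extends $\sigma$ or contains a gate $(i,0)$ with $\sigma_i=1$. This gives (b).

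For (c), note that every gate contributes positively to the score. If $\sigma=\tau0$, every level has an unblocked gate, and taking the best one at each level gives $\tau10\cdots0$. If $\sigma=\tau1$, both gates of level $|\sigma|$ are blocked, and the best remaining word is $\tau$. □

### 3.2. Maximum flow: $2^{\Omega(m)}$ iterations

Geometrically decreasing capacities are a familiar way to drive a counter [13,22]. Here they ensure that an active word saturates its last gate and no other arc.

**Theorem 1.** *On $F_k$, column generation with the minimum mean rule generates all $2^{k+1}-2$ cycles. Every iteration is forced and strictly improves the objective. Dantzig's rule generates the same sequence if ties are broken in favor of fewest arcs.*

**Proof.** Let $W_\tau$ be the cycle of word $\tau$. Counting its arcs gives $|W_\tau|=3k+2-\rho(\tau)$. Suppose that the pool consists of the words up to $\sigma$, where $\sigma=\emptyset$ stands for the empty pool.

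Send $3^{k-|\tau|}$ units around $W_\tau$ for each active word $\tau$. By Proposition 2(a), every blocked gate carries exactly its capacity. An unblocked gate of level $i$ is used only by longer active words. There are at most two of each length, so its load is at most

$$
2\sum_{l=i+1}^k3^{k-l}=3^{k-i}-1.
$$

The same sum with $i=0$ shows that the arcs other than gates are not saturated either.

Equations (3) therefore give price 1 to the blocked gates and price 0 to all other arcs. The reduced cost of $W_\tau$ is the number of its blocked gates minus one. By Proposition 2(b), these prices are feasible for (2), and Proposition 1 applies.

The cycles of negative reduced cost are those without a blocked gate, and each has reduced cost $-1$. Both rules select the one with fewest arcs, which is $W_{\sigma^+}$ by Proposition 2(c). The theorem follows by induction. □

The two words $0$ and $1$ carry a maximum flow. MMCC, which on maximum flow problems is the algorithm of Edmonds and Karp [6], solves $F_k$ in $O(k^2)$ iterations.

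**Stabilization.** Two standard devices keep the prices near a center $\hat{\mathbf y}$. Let $0<\Delta\le1$. The smoothing of Wentges [21] performs pricing at $(1-\Delta)\hat{\mathbf y}+\Delta\mathbf y$. The boxstep method of Marsten et al. [17] adds the constraints $|y_a-\hat y_a|\le\Delta$ to (2).

**Proposition 3.** *Let $\hat{\mathbf y}$ be the optimal dual solution of the complete master of $F_k$. Smoothing and boxstep with center $\hat{\mathbf y}$ generate the same sequence as in Theorem 1, even if $\Delta\in(0,1]$ changes at every iteration.*

**Proof.** The last master in Theorem 1 is complete. Hence $\hat{\mathbf y}$ is unique, with value 1 on the two gates of level 1 and value 0 elsewhere. Every cycle has reduced cost zero at $\hat{\mathbf y}$. The reduced costs at $(1-\Delta)\hat{\mathbf y}+\Delta\mathbf y'$ are thus $\Delta$ times those at $\mathbf y'$. This proves the claim for smoothing.

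For boxstep, substitute $\mathbf y=(1-\Delta)\hat{\mathbf y}+\Delta\mathbf y'$. The stabilized dual becomes (2) in the variables $\mathbf y'$, with the extra bounds $y'_a\le1+\hat y_a$. The unique optimum of (2) is a 0–1 vector and satisfies these bounds. □

**Remark.** Adding the $K$ best columns per iteration does not help either. Insert $\lceil\log_2K\rceil$ consecutive pairs of parallel arcs before the return arc, each of cost 0 and capacity $3^k$. Every cycle then has at least $K$ copies with the same gates and length. The $K$ best columns are all copies of $W_{\sigma^+}$, and the prices do not change.

### 3.3. Bounded capacities: $2^{\Omega(m/\log m)}$ iterations

We now remove both the large capacities and the ties under Dantzig's rule. One device serves both purposes. A *cell* has three columns that pairwise share a saturated arc, so that their constraint matrix has determinant $\pm2$. In the primal, a chain of cells halves a slack repeatedly. In the dual, a cell roughly doubles the price of a blocked gate, which pays for all the deeper columns passing through it.

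Computing with chains of small flow gadgets goes back to the reduction of linear programming to two-commodity flow by Itai [11]. With one commodity, the equations exist only in the restricted master. We must therefore make the algorithm generate the right columns and postpone all others.

**The network.** For $k\ge2$, set

$$
L:=16k,\qquad d:=\lceil\log_2(8L)\rceil,\qquad J:=2kd,\qquad M:=(J+1)L.
$$

The network $H_k$ has a hub node $o$ and the *resource* arcs of Table 2. Each resource has two endpoints of its own. Cell $j$ consists of $\alpha_j,\beta_j,\varepsilon_j,\gamma_j$.

**Table 2.** Resources of $H_k$, where $1\le j\le J$.

| Resource | Capacity | Cost |
|---|---|---|
| $\alpha_j$ | 3 | $-jL$ |
| $\beta_j$ | 2 | $-2M$ |
| $\varepsilon_j$ | 2 | $0$ |
| $\gamma_j$ | 4, except 2 for $j=1$ | $-M$ |
| $\gamma_{J+1}$ | 4 | $-2M$ |

Gate $(i,b)$ of the counter is the resource $\varepsilon_j$ with $j=(2i-1+b)d$. The *gate cells* are thus $d,2d,\dots,J$.

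All other arcs are *links*, listed in Table 3. A link $a\to a'$ goes from the head of resource $a$ to the tail of resource $a'$, and either end may be the hub instead. Every link has capacity 5. Its flow also passes through a resource, so it is never saturated and always has price zero.

**Table 3.** Links of $H_k$, where $1\le j\le J$, $2\le i\le k$ and $b,b'\in\{0,1\}$.

| Links | Cost |
|---|---|
| $o\to\alpha_j$, $\ \alpha_j\to\beta_j$, $\ \alpha_j\to\varepsilon_j$, $\ \varepsilon_j\to\gamma_j$, $\ \beta_j\to\gamma_{j+1}$, $\ \gamma_j\to o$ | $0$ |
| $o\to\gamma_{J+1}$, $\ \gamma_{J+1}\to o$ | $0$ |
| $o\to\beta_j$ | $-2k$ |
| $\beta_j\to\gamma_j$ | $2k$ |
| $o\to$ gate $(1,b)$ | $-8k-(2-b)$ |
| gate $(i-1,b')\to$ gate $(i,b)$ | $-(2-b)$ |

Without the hub the network is acyclic. Following the links from the hub gives the complete list of cycles in Table 4. The reduced cost of a cycle is the cost of its links plus the net costs of its resources.

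**Table 4.** All cycles of $H_k$.

| Cycle | Resources | Cost of links |
|---|---|---|
| $P_j$ | $\alpha_j,\varepsilon_j,\gamma_j$ | $0$ |
| $Q_j$ | $\alpha_j,\beta_j,\gamma_{j+1}$ | $0$ |
| $R_j$ | $\beta_j,\gamma_j$ | $0$ |
| $T$ | $\gamma_{J+1}$ | $0$ |
| $W_\tau$ | the gates of word $\tau$, the last being $\varepsilon_l$, then $\gamma_l$ | $-8k-\rho(\tau)$ |
| $X_j$ | $\beta_j,\gamma_{j+1}$ | $-2k$ |
| $Y_j$ | $\alpha_j,\beta_j,\gamma_j$ | $2k$ |
| type $Z$ | $\alpha_j$, gates $\varepsilon_j,\dots,\varepsilon_l$ of consecutive levels with $l>j$, then $\gamma_l$ | at least $-2k$ |

**Flows in a cell.** We use flows of the form

$$
\lambda_{P_j}=2-\delta_j,\qquad\lambda_{Q_j}=1+\delta_j,\qquad\lambda_{R_j}=1-\delta_j,\qquad\lambda_T=3-\delta_J. \tag{4}
$$

They saturate $\alpha_j$, $\beta_j$ and $\gamma_{J+1}$, and leave $\delta_j$ units of $\varepsilon_j$ for the words. Suppose that $Q_{j-1}$ carries $1+\delta_{j-1}$ and that the words ending at $\varepsilon_j$ carry $\xi_j$ in total. Then the load of $\gamma_j$ equals its capacity exactly when

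$$
2\delta_j=\delta_{j-1}+\xi_j. \tag{5}
$$

Because $\gamma_1$ has capacity 2, this also holds for $j=1$ with $\delta_0:=1$.

**Prices in a cell.** Write $y_j$ for the price of $\varepsilon_j$ and put $w_j:=-\bar c(\gamma_j)$. Cycle $T$ has reduced cost zero exactly when $w_{J+1}=0$. Cycles $P_j,Q_j,R_j$ all have reduced cost zero exactly when

$$
\bar c(\alpha_j)=w_j-y_j,\qquad\bar c(\beta_j)=w_j,\qquad2w_j=y_j+w_{j+1}. \tag{6}
$$

In that case,

$$
\bar c(X_j)=w_j-w_{j+1}-2k=-\bar c(Y_j). \tag{7}
$$

We first show that the algorithm assembles the cells by itself.

**Proposition 4.** *Under Dantzig's rule, the first $3J+1$ iterations on $H_k$ are forced and generate*

$$
Q_J,\dots,Q_1,\quad T,\quad P_J,R_J,\ P_{J-1},R_{J-1},\ \dots,\ P_1,R_1.
$$

**Proof.** Prices are nonnegative, so a reduced cost is at least the cost. The following bounds therefore hold at all times:

$$
\begin{aligned}
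\bar c(W_\tau)&\ge-M-10k>-M-L,\\
\bar c(W)&\ge-M-iL-2k>-M-(i+1)L\quad\text{if $W$ is $P_i$ or a type $Z$ cycle through $\alpha_i$.}
\end{aligned} \tag{8}
$$

In particular, every cycle other than $T$ that avoids all the $\beta_i$ has reduced cost greater than $-2M$.

*The cycles $Q_j$ and $T$.* Let the pool be $\{Q_i:i>j\}$ with $0\le j\le J$. These cycles are arc-disjoint. Sending 2 units around each saturates exactly the arcs $\beta_i$, $i>j$. Equations (3) give

$$
\bar c(\beta_i)=iL-c_{\gamma_{i+1}}\ge iL+M\qquad(i>j),
$$

and all other prices are zero. Proposition 1 applies. For $i>j$, the four cycles $Q_i,R_i,X_i,Y_i$ through $\beta_i$ have nonnegative reduced cost.

For $i\le j$, we have $\bar c(Q_i)=-iL-2M+c_{\gamma_{i+1}}<-3M$, which decreases strictly with $i$. The reduced costs of $R_i$, $X_i$ and $Y_i$ exceed it by at least $iL$, $iL-2k$ and $2k$, respectively. Since $\bar c(T)=-2M$, the unique best cycle is $Q_j$ if $j\ge1$, and $T$ if $j=0$.

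*The cycle $P_j$.* Let $1\le j\le J$, and let the pool consist of $T$, all $Q_i$, and $P_i,R_i$ for $i>j$. Send 2 units around $Q_i$ for $i\le j$. Put $\delta_i:=2^{j-i}$ for $i\ge j$, and use (4) for $T$ and the cells $i>j$. By (5), this solution is feasible. Every column of the pool has positive flow. The unsaturated resources are all the $\varepsilon_i$, together with $\alpha_i$ and $\gamma_i$ for $i\le j$.

By (3) and (6), the net costs are zero on $\gamma_{J+1}$ and in the cells $i>j$. The remaining equations give $\bar c(\beta_j)=jL$, and $\bar c(\beta_i)=iL+M$ for $i<j$. All prices are nonnegative, so Proposition 1 applies.

Now $\bar c(P_j)=-M-jL$, and every other cycle has a larger reduced cost:

- The cycles through $\beta_i$ have reduced cost at least $0$ if $i<j$, at least $-M$ if $i=j$, and at least $-2k$ if $i>j$. Also $\bar c(T)=0$.
- The words are covered by (8). So are $P_i$ and the type $Z$ cycles through $\alpha_i$ for $i<j$.
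- Each remaining cycle starts at some $\alpha_i$ with $i\ge j$ and ends at some $\gamma_l$ with $l>j$. Its reduced cost is at least $-jL-2k$.

*The cycle $R_j$.* Once $P_j$ is in the pool, add one unit on $P_j$ to the previous solution. This saturates $\alpha_j$, while $\varepsilon_j$ and $\gamma_j$ remain unsaturated. The solution of (3) changes in two places only:

$$
\bar c(\alpha_j)=M,\qquad\bar c(\beta_j)=-M.
$$

Both prices are nonnegative, so Proposition 1 applies again. The cycles $Q_j,R_j,X_j,Y_j$ have reduced costs $0$, $-2M$, $-M-2k$ and $-M+2k$. No other reduced cost has decreased, so each is at least $-M-jL>-2M$. Hence $R_j$ is the unique best cycle. □

With the cells in place, the counter starts.

**Proposition 5.** *Let the pool consist of the cycles of Proposition 4 and the cycles $W_\tau$ for all words up to $\sigma$, where $\sigma=\emptyset$ is allowed. Then the optimal dual solution is unique. If $\sigma$ is not the last word, the unique cycle of minimum reduced cost is $W_{\sigma^+}$.*

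**Proof.** Call cell $j$ *blocked* if $\varepsilon_j$ is a blocked gate in state $\sigma$. For such a cell, let $\tau_j$ be the active word ending there and put

$$
\pi_j:=8k+\rho(\tau_j)\in[8k+1,\,10k].
$$

*Primal solution.* Start from $\delta_0=1$. Put $\delta_j:=\delta_{j-1}$ if cell $j$ is blocked, and $\delta_j:=\delta_{j-1}/2$ otherwise. Use the flows (4), and send $\delta_j$ units around $W_{\tau_j}$ for each blocked cell $j$. Cell 1 is not a gate cell, so $0<\delta_j\le1/2$ for $j\ge1$ and all these flows are positive. Equation (5) holds in every cell. Hence all $\alpha_j,\beta_j,\gamma_j$ carry exactly their capacities.

By Proposition 2(a), a blocked gate $\varepsilon_j$ carries $(2-\delta_j)+\delta_j=2$. Between two consecutive gate cells there are $d-1$ halvings. The active words passing through an unblocked gate $\varepsilon_j$ end in later gate cells, so they carry at most

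$$
\delta_j\sum_{t\ge1}2^{-(d-1)t}<\delta_j.
$$

The solution is therefore feasible, and $\varepsilon_j$ is saturated exactly when cell $j$ is blocked.

*Dual solution.* Equations (3) consist of $w_{J+1}=0$, equations (6), and one more equation per cell. That equation is $y_j=0$ in an unblocked cell and $y_j-w_j=\pi_j$ in a blocked one. Solving from $j=J$ downwards gives the unique solution

$$
\begin{aligned}
y_j&=0,& w_j&=w_{j+1}/2&&\text{if cell $j$ is not blocked},\\
y_j&=2\pi_j+w_{j+1},& w_j&=\pi_j+w_{j+1}&&\text{if cell $j$ is blocked}.
\end{aligned} \tag{9}
$$

We claim that

$$
0\le w_j\le10k+\tfrac14\ \text{ for all }j,\qquad w_{j+1}\le\tfrac14\ \text{ for every gate cell }j. \tag{10}
$$

The second bound holds for $j=J$. Whenever it holds at a gate cell $j$, equations (9) give the first bound at cells $j,j-1,\dots,j-d+1$. They also give $w_{j-d+1}=2^{1-d}w_j\le2^{1-d}L\le1/4$, which is the second bound at the preceding gate cell. This proves (10).

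All prices are nonnegative. Indeed, $y_j\ge0$, $\bar c(\beta_j)\ge0$, $\bar c(\gamma_j)\ge-L$ and $\bar c(\alpha_j)\ge-10k$, and each of these bounds is at least the cost of the resource.

*Reduced costs of the words.* If $\tau$ ends at $\varepsilon_l$, then

$$
\bar c(W_\tau)=-8k-\rho(\tau)+\sum_{\varepsilon_j\in W_\tau,\ j\ne l}y_j+(y_l-w_l). \tag{11}
$$

The last term equals $\pi_l$ if cell $l$ is blocked. Otherwise it lies in $[-1/8,0]$ by (9) and (10). There are three cases.

- If $\tau$ contains a blocked gate before its last, that gate has price greater than $16k$. Thus $\bar c(W_\tau)>0$.
- If the only blocked gate of $\tau$ is its last, then $\bar c(W_\tau)=\rho(\tau_l)-\rho(\tau)\ge0$ by Proposition 2(d).
- If $\tau$ contains no blocked gate, then $-8k-\rho(\tau)-\frac18\le\bar c(W_\tau)\le-8k-\rho(\tau)$.

By Proposition 2(b), every word of the pool belongs to one of the first two cases. The prices are thus feasible for (2), and Proposition 1 shows that they form the only optimal dual solution.

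Suppose now that $\sigma$ is not the last word. Scores are integers, so Proposition 2(c) makes $W_{\sigma^+}$ the unique best cycle among the words. Its reduced cost is at most $-8k-1$.

*Reduced costs of the other cycles.* The cycles $P_j,Q_j,R_j,T$ have reduced cost zero. By (9) and (10),

$$
-5k-\tfrac18\le w_j-w_{j+1}\le10k.
$$

Equation (7) then gives $\bar c(X_j)\ge-7k-\frac18$ and $\bar c(Y_j)\ge-8k$.

Finally, consider a type $Z$ cycle from $\alpha_j$ to $\gamma_l$. The resources $\alpha_j$ and $\varepsilon_j$ together contribute $w_j\ge0$, and the intermediate gates have nonnegative net costs. The resources $\varepsilon_l$ and $\gamma_l$ together contribute at least $-1/8$. The links contribute at least $-2k$.

Every cycle other than a word therefore has reduced cost at least $-8k$, which is larger than that of $W_{\sigma^+}$. □

**Theorem 2.** *For every $k\ge2$, the network $H_k$ has $O(k\log k)$ arcs, integer capacities at most 5 and integer costs of absolute value $O(k^2\log k)$. Started with an empty pool, column generation with Dantzig's rule performs more than $2^{k+1}$ iterations on $H_k$. The first $2^{k+1}+3J-1$ iterations are forced, and each strictly improves the objective.*

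**Proof.** There are $O(J)$ arcs, and no cost exceeds $2M$ in absolute value. Proposition 4 provides $3J+1$ forced iterations. By induction, Proposition 5 provides one more for each of the $2^{k+1}-2$ words. Strict improvement follows from Proposition 1. □

### 3.4. Unit costs: $2^{m^{\Omega(1)}}$ iterations under both rules

Subdividing arcs makes the costs small and, at the same time, makes the two pricing rules agree.

**Theorem 3.** *For every $k\ge2$, there is an instance of CMCF with $m=O(k^4\log^2k)$ arcs, costs in $\{-1,0,1\}$ and integer capacities at most 5 that has the following properties.*

(a) *Started with an empty pool, column generation performs more than $2^{k+1}$ iterations under both Dantzig's rule and the minimum mean rule. The first $2^{k+1}$ iterations are forced, and each strictly improves the objective.*

(b) *Started with the zero flow, generic cycle canceling stops within $5m$ iterations, whichever negative cycles it cancels.*

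**Proof.** Split the hub of $H_k$ into a source and a sink. A path in the resulting acyclic network contains at most $k+2$ resources, hence at most $2k+5$ arcs. We can therefore give the nodes integer heights that increase along every arc, from $0$ at the source to $2k+5$ at the sink.

Replace each arc $a$ whose endpoints differ in height by $h$ with a path of $2Mh$ arcs. One of these keeps the capacity $u_a$ and the others receive capacity 5. Give $|c_a|$ of them the cost $\operatorname{sign}(c_a)$ and give the rest cost zero. Then merge the source and the sink again. The number of arcs is $O(JMk)=O(k^4\log^2k)$.

The cycles of the new network correspond to those of $H_k$ and have the same costs. No flow exceeds 4, so the added capacity constraints are never tight and have price zero. The restricted masters, their optimal prices and the reduced costs are thus those of $H_k$. Every cycle has exactly $2M(2k+5)$ arcs, so the two pricing rules select the same cycle. Part (a) now follows from Theorem 2.

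Cycle canceling keeps the flow integral, so each cancellation lowers the cost by at least 1. The cost starts at $0$ and is never below $-5m$. This proves (b). □

### 3.5. Summary and observations

Table 5 collects the bounds. MMCC solves each of these instances in $O(m^2n)$ iterations [19].

**Table 5.** Lower bounds for column generation from an empty pool.

| Result | Problem | Capacities | Costs | Pricing rule | Iterations |
|---|---|---|---|---|---|
| Theorem 1 | Maximum flow | $2^{O(m)}$ | $0,-1$ | Minimum mean, or Dantzig with fewest arcs | $2^{\Omega(m)}$ |
| Theorem 2 | CMCF | at most 5 | polynomially bounded | Dantzig | $2^{\Omega(m/\log m)}$ |
| Theorem 3 | CMCF | at most 5 | $0,\pm1$ | Both | $2^{m^{\Omega(1)}}$ |

**Degeneracy.** None of the counted iterations stalls, and none offers a choice of dual solution. Selecting a well-centered point of the optimal dual face therefore has no effect on these runs.

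**Plateau.** While the counter runs on $H_k$, all $\alpha_j,\beta_j,\gamma_j$ stay saturated. The value of the master is then a fixed integer minus the sum of $\pi_j\delta_j$ over the blocked cells. This sum is at most $10k\cdot2^{2-d}<1/3$. Exponentially many improving iterations thus gain less than one third of a cost unit altogether. Since the optimal value is an integer, the algorithm has still not finished when the counter stops.

**Recombination.** MMCC stores arc flows, whereas the master (1) stores a decomposition into cycles. The columns $Q_j$ and $R_j$ together use exactly the same arcs as $X_j$ and $Y_j$, yet the master cannot exchange one pair for the other. Suppose instead that it may use every cycle formed by previously generated arcs, as in the column-and-row generation studied by Sadykov and Vanderbeck [20]. Each new column must then contain a new arc, so at most $m$ iterations occur. On our instances, the recombination effect described in [20] is worth an exponential factor.

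## 4. Conclusion

The Dantzig–Wolfe reading of MMCC suggests that its guarantees might extend to column generation with the same pricing problem. They do not. With exact pricing, an exactly solved master and every column retained, the method can need exponentially many iterations on a single-commodity network whose data are bounded by a constant. The restricted master creates the exponentially small quantities that the network lacks, and its prices then drive the pricing step through a binary counter.

The bounds concern the two pricing rules of Section 2.2, and the stabilization result concerns only $F_k$. Three questions remain open here: whether maximum flow with bounded capacities already admits an exponential run, whether unit capacities suffice for CMCF, and whether a quadratic stabilizing term yields a polynomial bound on networks.
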